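# AN ELEMENTARY PROOF OF THE CUBE-ROOT RATE FOR THE MAXIMUM LIKELIHOOD ESTIMATOR IN TWO CONVOLUTION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the kernels $2x$ and $3-12x(1-x)$ on $[0,1]$, P. Majerski obtained the Hellinger rate $n^{-1/3}(\log n)^{1/6}$ for the maximum likelihood estimator of a convolution density. We give a short proof that uses neither entropy nor chaining. For both kernels it yields the better rate $n^{-1/3}$, uniformly over all mixing distributions on $[0,1]$.

**Keywords:** maximum likelihood estimator, convolution model, Hellinger distance, rate of convergence.

**Mathematics Subject Classification:** 62G07.

## 1. INTRODUCTION

Let $k_0$ be a known probability density that vanishes outside $[0,1]$, and let $\mathcal F$ be the class of densities

$$f(x)=\int_{[0,1]}k_0(x-y)\,d\theta(y),\qquad x\in[0,2],$$

where $\theta$ runs over all probability measures on $[0,1]$. The observations $X_1,\dots,X_n$ are independent, with common law $P$ and density $f_0\in\mathcal F$. We write $P_n$ for their empirical measure and $\hat f_n\in\mathcal F$ for any measurable choice of the maximum likelihood estimator. Its error is the Hellinger distance $h(\hat f_n,f_0)$, where

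$$h^2(f,f_0)=\frac12\int\left(\sqrt f-\sqrt{f_0}\right)^2dx=1-\int\sqrt{ff_0}\,dx .$$

Correcting rates stated by van de Geer [4, 5], Majerski [6] proved that

$$h(\hat f_n,f_0)=O_P\left(n^{-1/3}(\log n)^{1/6}\right)\tag{1}$$

in two cases. In the first, $k_0(x)=2x\mathbf 1_{[0,1]}(x)$ and the true $\theta$ is uniform, with an extension to densities bounded away from zero and infinity indicated. In the second, $k_0(x)=[3-12x(1-x)]\mathbf 1_{[0,1]}(x)$ and the true $\theta$ has such a density. We show that, for both kernels, every $\theta$ and every $n\ge1$,

$$E\,h^2(\hat f_n,f_0)\le 2500\,n^{-2/3}.\tag{2}$$

By Markov's inequality, this gives (1) without the logarithm.

The proof in [6] truncates the ratios $k_0(\cdot-y)/f_0$ and estimates their covering numbers. It then applies a general theorem quoted from [4], which rests on the Ball–Pajor bound for the entropy of convex hulls and on chaining. That theorem is neither used nor reproved here. Apart from elementary facts about integrals, we need only Doob's inequality: $E\max_{k\le n}S_k^2\le4ES_n^2$ for a square integrable martingale $(S_k)$.

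Several ingredients come from earlier work. Inequality (5) below is the usual starting point for Hellinger bounds (see [3]), and Lemma 2 is a standard application of symmetrization (see [7, Section 2.3]). For monotone densities, the rate $n^{-1/3}$ is classically derived from the monotonicity of their square roots, by means of bracketing entropy (see [5, Example 7.4.2]). Partitions combined with local maximal inequalities were used by Birgé [1] for the Grenander estimator, and related martingale arguments appear in isotonic regression [2, 8]. Those arguments rely on an explicit formula for the estimator. Lemma 1 allows us to do without one.

The rest of this section is devoted to a risk bound under a monotonicity condition. Sections 2 and 3 check that condition for the two kernels.

Let $\mathcal U_M$ denote the class of functions from $[0,2]$ to $[0,M]$ that are non-decreasing on $[0,1]$ and non-increasing on $[1,2]$.

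**Theorem 1.** *Suppose that there are $M>0$ and $\varphi\in\mathcal U_M$ such that*

$$\sqrt{k_0(\cdot-y)}+\varphi\in\mathcal U_M\qquad\text{for all }y\in[0,1].\tag{3}$$

*Then, for every $f_0\in\mathcal F$ and every $n\ge1$,*

$$E\,h^2(\hat f_n,f_0)\le64(M+32)\,n^{-2/3}.$$

The proof uses two lemmas, the first of which is deterministic. For a finite signed Borel measure $\nu$ and an interval $I$, put

$$D(\nu,I)=\sup\{|\nu(J)|\colon\ J\subset I\text{ is an interval}\}.$$

**Lemma 1.** *Let an interval $I$ of length $1$ be partitioned into consecutive intervals $I_1,\dots,I_m$ of length $1/m$, and let $v_0\colon I\to[0,M]$ be non-decreasing. There are numbers $d_j\ge0$ with $\sum_{j=1}^m d_j\le2M$ such that, for every non-decreasing $v\colon I\to[0,M]$ and every finite signed Borel measure $\nu$,*

$$\int_I(v-v_0)\,d\nu\le\frac14\int_I(v-v_0)^2dx+\sum_{j=1}^m\left(d_jD_j+4mD_j^2\right),\qquad D_j=D(\nu,I_j).$$

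*By reflection, the same holds for non-increasing $v_0$ and $v$.*

*Proof.* Let $a_j=m\int_{I_j}v\,dx$ and $b_j=m\int_{I_j}v_0\,dx$ be the averages over $I_j$, and set $a_0=b_0=0$ and $a_{m+1}=b_{m+1}=M$. The numbers $d_j=b_{j+1}-b_{j-1}$ are non-negative, do not depend on $v$ or $\nu$, and sum to $M+b_m-b_1\le2M$. Put $e_j=|a_j-b_j|$. By the Cauchy–Schwarz inequality,

$$\sum_{j=0}^{m+1}e_j^2\le m\int_I(v-v_0)^2dx.\tag{4}$$

On $I_j$, monotonicity gives $a_{j-1}\le v\le a_{j+1}$ and $b_{j-1}\le v_0\le b_{j+1}$. Thus both functions map $I_j$ into the interval $T_j=[b_{j-1}-e_{j-1},\,b_{j+1}+e_{j+1}]$, and

$$v(x)-v_0(x)=\int_{T_j}\left(\mathbf 1\{v(x)>t\}-\mathbf 1\{v_0(x)>t\}\right)dt,\qquad x\in I_j.$$

For fixed $t$, the two indicators are non-decreasing in $x$, so on $I_j$ their difference is $\pm\mathbf 1_J$ for a possibly empty interval $J\subset I_j$. Fubini's theorem and the inequality $st\le s^2/(8m)+2mt^2$ now give

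$$\int_{I_j}(v-v_0)\,d\nu\le(d_j+e_{j-1}+e_{j+1})D_j\le d_jD_j+4mD_j^2+\frac{e_{j-1}^2+e_{j+1}^2}{8m}.$$

Sum over $j$ and apply (4). □

Let $w=1/\sqrt{f_0}$ where $f_0>0$, and $w=0$ elsewhere. Lemma 1 will be applied to the finite signed measure

$$\nu_n(A)=\int_Aw\,d(P_n-P).$$

**Lemma 2.** *For every interval $I\subset[0,2]$, of length $|I|$,*

$$E\,D(\nu_n,I)^2\le\frac{64|I|}{n}.$$

*Proof.* Write $w_J=w\mathbf 1_J$. The suprema below run over intervals $J\subset I$. They are measurable, since it suffices to take intersections of $I$ with intervals having rational endpoints.

Let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent symmetric signs, independent of both samples. By Jensen's inequality and the symmetry between $X_i$ and $X_i'$,

$$\begin{aligned}
n^2E\,D(\nu_n,I)^2&\le E\sup_J\Big|\sum_{i=1}^n\big(w_J(X_i)-w_J(X_i')\big)\Big|^2\\
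&=E\sup_J\Big|\sum_{i=1}^n\varepsilon_i\big(w_J(X_i)-w_J(X_i')\big)\Big|^2\le4E\sup_J\Big|\sum_{i=1}^n\varepsilon_iw_J(X_i)\Big|^2.
\end{aligned}$$

Condition on the sample and label it in increasing order. Each sum in the last supremum is then a difference of two terms of the martingale $S_k=\sum_{i\le k}\varepsilon_iw_I(X_i)$, $0\le k\le n$. That supremum is therefore at most $4\max_kS_k^2$, and by Doob's inequality its conditional expectation is at most $16\sum_iw_I(X_i)^2$. Finally, $E\,w_I(X_i)^2=\int_Iw^2f_0\,dx\le|I|$. □

*Proof of Theorem 1.* We first show that (3) passes to mixtures. Let $0\le x\le x'\le1$ or $1\le x'\le x\le2$. Then $c=\varphi(x')-\varphi(x)\ge0$, and (3) gives

$$\sqrt{k_0(x-y)}\le\sqrt{k_0(x'-y)}+c,\qquad\sqrt{k_0(x-y)}\le M-\varphi(x)$$

for all $y\in[0,1]$. Taking $L_2(\theta)$-norms in $y$ and using the triangle inequality, we get $\sqrt{f(x)}\le\sqrt{f(x')}+c$ and $\sqrt{f(x)}\le M-\varphi(x)$. Hence $\sqrt f+\varphi\in\mathcal U_M$ for every $f\in\mathcal F$. In particular, $\mathcal U_M$ contains

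$$v=\sqrt{\hat f_n}+\varphi\qquad\text{and}\qquad v_0=\sqrt{f_0}+\varphi .$$

Almost surely $f_0(X_i)>0$ for all $i$. By the inequality of arithmetic and geometric means and the definition of $\hat f_n$,

$$\int(v-v_0)w\,dP_n=\frac1n\sum_{i=1}^n\sqrt{\frac{\hat f_n(X_i)}{f_0(X_i)}}-1\ge\left(\prod_{i=1}^n\frac{\hat f_n(X_i)}{f_0(X_i)}\right)^{1/(2n)}-1\ge0.$$

Write $h=h(\hat f_n,f_0)$. Since $\int(v-v_0)w\,dP=\int\sqrt{\hat f_nf_0}\,dx-1=-h^2$, it follows that

$$h^2\le\int(v-v_0)\,d\nu_n.\tag{5}$$

Apply Lemma 1 with $\nu=\nu_n$ on $[0,1]$ and on $(1,2]$, numbering the resulting cells from $1$ to $2m$. As $\int(v-v_0)^2dx=2h^2$, inequality (5) gives

$$h^2\le\frac12h^2+\sum_{j=1}^{2m}\left(d_jD_j+4mD_j^2\right).$$

The $d_j$ sum to at most $4M$, and they are not random because $v_0$ is not. By Lemma 2, $ED_j^2\le64/(mn)$, and hence $ED_j\le8/\sqrt{mn}$. Therefore

$$Eh^2\le\frac{64M}{\sqrt{mn}}+\frac{1024\,m}{n}.$$

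Choosing an integer $m$ with $n^{1/3}\le m\le2n^{1/3}$ completes the proof. □

## 2. THE MODEL WITH THE MONOTONIC KERNEL

Let $k_0(x)=2x\mathbf 1_{[0,1]}(x)$. Writing $t_+=\max(t,0)$, take

$$\varphi(x)=\sqrt2-\sqrt{2(x-1)_+},\qquad M=3,$$

so that $\varphi\in\mathcal U_M$. Fix $y\in[0,1]$ and put $g=\sqrt{k_0(\cdot-y)}+\varphi$. Then $0\le g\le2\sqrt2<M$.

On $[0,1]$, the function $g(x)=\sqrt2+\sqrt{2(x-y)_+}$ is non-decreasing. On $[1,1+y]$,

$$g(x)=\sqrt2+\sqrt{2(x-y)}-\sqrt{2(x-1)}$$

is non-increasing, because $x-y\ge x-1$ and the square root is concave. To the right of $1+y$, the function $g$ drops to $\varphi$, which is also non-increasing. Thus (3) holds, and Theorem 1 gives

$$E\,h^2(\hat f_n,f_0)\le2240\,n^{-2/3}$$

for every mixing distribution on $[0,1]$. This proves (2) for the first kernel.

## 3. THE MODEL WITH THE STRICTLY CONVEX KERNEL

Let $k_0(x)=[3-12x(1-x)]\mathbf 1_{[0,1]}(x)$. On $[0,1]$, the function $\sqrt{k_0(x)}=\sqrt3\,|2x-1|$ is bounded by $\sqrt3$ and has Lipschitz constant $2\sqrt3$. Take

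$$\varphi(x)=2\sqrt3\,(1-|x-1|),\qquad M=6,$$

so that $\varphi\in\mathcal U_M$. Fix $y\in[0,1]$ and put $g=\sqrt{k_0(\cdot-y)}+\varphi$. Then $0\le g\le3\sqrt3<M$.

By the Lipschitz bound, $g$ is non-decreasing on $[y,1]$ and non-increasing on $[1,1+y]$. Outside $[y,1+y]$ it equals $\varphi$, and $g\ge\varphi$ everywhere, so these monotonicity properties extend to $[0,1]$ and $[1,2]$, respectively. Thus (3) holds, and Theorem 1 gives

$$E\,h^2(\hat f_n,f_0)\le2432\,n^{-2/3}.$$

This completes the proof of (2). In both models, uniformly over all mixing distributions on $[0,1]$,

$$h(\hat f_n,f_0)=O_P\left(n^{-1/3}\right).$$
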